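\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ach}{arccosh}
\DeclareMathOperator{\ash}{arcsinh}

\title{Entrywise Completion of Tensors with Approximately Low ANOVA Order:\\
Error Amplification versus Number of Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how well a $d$-way tensor with modes of size $n$ can be completed from $m$ freely chosen entries when it is close to a tensor of ANOVA order $s$. All errors are measured in the maximum norm, and the optimal worst-case error is governed by an amplification factor $K_m$. We show that the minimal observation set of Foucart and Shao is exactly optimal when $n$ is large in terms of $d$: no set of fewer than $n^{s+1}/\binom{d}{s+1}$ entries does better. For all $n,d,s$ and all $m<n^d$ at least twice the model dimension, we then prove that $\ach K_m$ lies between $sG_m$ and $(1+\gamma)sG_m+C_\gamma(s/\sqrt d+s^2/d)$, where $G_m$ is explicit and $\gamma>0$ is arbitrary. Up to an absolute constant, $s/\sqrt d+s^2/d$ is a lower bound as well. In particular, when $s\to\infty$ and $s^2/d\to0$, the smallest fraction of entries allowing a fixed amplification $\cosh L>1$ is $(ns^2)^{-(1+o(1))L^2d/(4s^2)}$. It is attained by sets built from Hamming codes.
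\end{abstract}

\section{Introduction}

This article asks which $m$ entries of a $d$-way tensor $X\in\bR^{n\times\cdots\times n}$ should be observed in order to predict each of its $N=n^d$ entries, and how accurate the predictions can be. We regard $X$ as a function on $\Omega=[1:n]^d$. It is known to lie within $\eps$ of the space $V_s$ of tensors whose ANOVA terms have order at most $s$, and the data are
$$
y_x=X(x)+e_x,\qquad x\in\cO\subseteq\Omega,
$$
where the error vector $e$ has norm at most $\eta$.

\citet{FS} treated this model in the Euclidean norm. They constructed optimal completion maps for a given set $\cO$. They also proved that the problem is well-posed for the Hamming ball $\cO=\cI_{d,s}$, where
$$
\cI_{d,b}:=\big\{x\in\Omega:\ |\{i:x_i\ne1\}|\le b\big\}.
$$
This ball has the least possible size $k_s=\dim(V_s)$. One may wonder how much a better or a larger set can lower the error. In the Euclidean norm, there is a simple obstacle. The tensor equal to zero on $\cO$ and to $\eps/\sqrt m$ elsewhere is within $\eps$ of a constant, so every method has worst-case error at least $\eps\sqrt{N/m-1}$. An error comparable to $\eps$ therefore requires a fixed fraction of all the entries. We work instead with the maximum norm, which strengthens both the assumption and the guarantee. All our results concern this norm and equal mode sizes.

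In the language of Optimal Recovery, a map $\Delta:\bR^{\cO}\to\bR^\Omega$ is then judged by
$$
{\rm gwce}(\Delta):=\sup\big\{\|X-\Delta(X_{|\cO}+e)\|_\infty:\ {\rm dist}_\infty(X,V_s)\le\eps,\ \|e\|_\infty\le\eta\big\}.
$$
For $\cO\ne\Omega$, the least possible value is $\eps+(\eps+\eta)K(\cO)$, where
$$
K(\cO):=\sup\big\{\|v\|_\infty:\ v\in V_s,\ |v|\le1\mbox{ on }\cO\big\}
$$
is the norming constant of $\cO$. Our subject is thus the amplification factor
$$
K_m:=\min_{|\cO|\le m}K(\cO).
$$

We obtain two results about it. The first one (Theorem~\ref{ThmBall}) is exact. For $s\le b<d$, no set of fewer than $n^{b+1}/\binom d{b+1}$ entries has a smaller norming constant than $\cI_{d,b}$. So, for fixed $d$ and large $n$, the set of Foucart and Shao cannot be improved at all until the number of observations is multiplied by a factor of order $n$.

The second one (Theorem~\ref{ThmMain}) covers all $n$, $d$, and $s$. For $2k_s\le m<N$ and any $\gamma>0$, it reads
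$$
\max\Big\{sG_m,\frac R{24}\Big\}\le\ach K_m\le(1+\gamma)\,sG_m+C_\gamma R,
\qquad R:=\frac s{\sqrt d}+\frac{s^2}d,
$$
where $G_m$ is given in \eqref{DefG} and $C_\gamma$ depends only on $\gamma$. The main difficulty is the case where $s$ grows and the amplification is to stay bounded. The standard argument for random sets loses a power of $k_s$ in the number of observations, and $k_s$ can then exceed $N/m$. A construction based on Hamming codes avoids this loss and gives the right leading constant.

Section~\ref{SecNorm} reviews earlier work and collects some classical tools. Sections~\ref{SecBall} and~\ref{SecAll} prove the two theorems. Section~\ref{SecEx} evaluates $K_m$ in concrete regimes. It also shows that, for fixed $n$ and $s$, the Euclidean-optimal maps can miss the best entrywise error by a factor of order $d^{s/2}$.

\section{The Norming Constant}
\label{SecNorm}

Throughout, $n\ge2$ and $1\le s<d$, and $|x-z|$ denotes the Hamming distance on $\Omega$. The density of a subset is the fraction of points it contains. The space $V_s$ is spanned by the functions that depend on at most $s$ coordinates. We write $k_b:=|\cI_{d,b}|=\sum_{j\le b}\binom dj(n-1)^j$ and we use the bounds
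\begin{equation}
\label{Dim}
\max\big\{n^s,\ (d/s)^s,\ 1+d(n-1)\big\}\le k_s\le(edn/s)^s.
\end{equation}
They follow from \citep[Lemma~2]{FS} and from the fact that $V_s$ contains $V_1$ and all functions of the first $s$ coordinates.

\subsection{The optimal entrywise error}

The link between completion and norming sets is standard in Optimal Recovery, see \citep{DFPW} for accurate data. Here is the version we need.

\begin{prop}
If $\cO\ne\Omega$ and $K(\cO)<\infty$, then $\min_\Delta{\rm gwce}(\Delta)=\eps+(\eps+\eta)K(\cO)$, and a linear map attains the minimum.
\end{prop}

\begin{proof}
For $z\in\Omega$, the Hahn--Banach theorem provides weights $a_x$, $x\in\cO$, with $\sum_x|a_x|\le K(\cO)$ and $v(z)=\sum_xa_xv(x)$ for all $v\in V_s$. Predicting $X(z)$ by $\sum_xa_xy_x$ gives, for any $v\in V_s$, the error
$$
(X-v)(z)-\sum_{x\in\cO}a_x\big((X-v)(x)+e_x\big).
$$
This proves the upper bound. Conversely, take $v\in V_s$ and $z\notin\cO$ with $|v|\le1$ on $\cO$ and $v(z)=K(\cO)$, choosing $v=1$ if $K(\cO)=1$. Set $X=(\eps+\eta)v-\eps v\mathbf 1_{\cO}+\eps\mathbf 1_{\{z\}}$ and $e=-\eta v_{|\cO}$. Both pairs $\pm(X,e)$ are admissible and produce $y=0$, while $X(z)=\eps+(\eps+\eta)K(\cO)$.
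\end{proof}

Since the lower bound only involves the data $y=0$, it also applies to deterministic methods that choose the entries adaptively.

\subsection{Summary of known results}

\paragraph{General spaces.}
For a general $k$-dimensional space, a bounded norming constant may require exponentially many points in $k$ \citep{KKT}. At the other end, Theorem~2 of \citet{KPUU} provides, for every $k$-dimensional space of bounded functions, $2k$ points $x_i$ such that $\|v\|_\infty\le42(\sum_i|v(x_i)|^2)^{1/2}$ throughout the space. Hence
\begin{equation}
\label{Krieg}
K_m\le60\sqrt{k_s}\qquad\mbox{for }m\ge2k_s.
\end{equation}
The familiar device of passing to the powers $v^j\in V_{js}$, $js\le d$, gives $K_m\le(60\sqrt{k_{js}})^{1/j}$ for $m\ge2k_{js}$. This bound never goes below $n^{s/2}$.

\paragraph{Low-degree functions.}
For $n=2$ and $s=1$, our problem is that of learning an approximately modular set function. With polynomially many queries, the best amplification is $\sqrt d$ up to a logarithmic factor \citep{CDDK,FFT}. For complex polynomials of fixed degree $s$, Theorems~3 and~4 of \citet{BKSVZ} show that the norm on the polydisk is controlled, with a constant independent of $d$, by $O((1+\delta)^d)$ points of a product grid, and that exponentially many points are necessary. Their constant is at most $\exp(C(\delta^{-1}\ln\delta^{-1})^s)$ for $\delta\le1/2$. For real functions and the norm on the grid itself, Corollary~\ref{CorFixed} identifies the limit of the best constant. Recent work on neighboring questions includes norming sets for hyperbolic crosses \citep{DP} and uniform estimation of Boolean polynomials under random noise \citep{vDMVV}.

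\subsection{Reduction to one variable}

Our upper bounds average a tensor around a point and then extrapolate. The averaging is the symmetrization of \citet{MP}, applied to disjoint blocks of coordinates as in \citep{NS}. Its combination with Chebyshev polynomials is classical too, see \citep{LN} and \citep{EI}.

Given $z,z'\in\Omega$, disjoint blocks $B_1,\ldots,B_r\subseteq[1:d]$, and $J\subseteq[1:r]$, we let $z^J$ be the point that agrees with $z'$ on $\bigcup_{i\in J}B_i$ and with $z$ elsewhere.

\begin{lem}
\label{LemAv}
For $v\in V_s$, each of the following is given by a polynomial of degree at most $s$, in $j$ or in $q$, whose value at zero is $v(z)$:
\begin{itemize}
\item[(a)] the mean of $v(z^J)$ over the sets $J$ of size $j$;
\item[(b)] the expectation of $v(z^J)$ when each $i$ belongs to $J$ independently with probability $q$;
\item[(c)] the mean of $v$ over the sphere $\{x:|x-z|=j\}$.
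\end{itemize}
\end{lem}

\begin{proof}
A set of $s$ coordinates meets at most $s$ blocks. So $J\mapsto v(z^J)$ is a linear combination of the indicators $\mathbf 1_{S\subseteq J}$ with $S\subseteq[1:r]$, $|S|\le s$. Their means are $\binom j{|S|}/\binom r{|S|}$ in (a) and $q^{|S|}$ in (b). For (c), use (a) with the $d$ singletons as blocks and average over all $z'$ with $|z'-z|=d$.
\end{proof}

The Chebyshev polynomial $T_s$ satisfies, for $\kappa\ge0$,
$$
T_s(1+2\kappa)=\cosh(s\,\phi(\kappa)),\qquad\phi(\kappa):=\ach(1+2\kappa)=2\ash\sqrt\kappa.
$$
The function $\phi$ is increasing, with $\phi(\kappa)\sim2\sqrt\kappa$ as $\kappa\to0$. By concavity of $\ash$, we also have $\phi(\kappa)\ge\sqrt\kappa$ for $\kappa\le1$ and $\phi(c\kappa)\le\sqrt c\,\phi(\kappa)$ for $c\ge1$.

\begin{lem}
\label{LemEx}
Let $P$ be a polynomial of degree at most $s$ and let $0<a<b$. Then
\begin{equation}
\label{Cont}
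|P(0)|\le T_s\Big(1+\frac{2a}{b-a}\Big)\max_{[a,b]}|P|.
\end{equation}
If $b-a>s+1$, then also
\begin{equation}
\label{Disc}
|P(0)|\le T_s\Big(1+\frac{2(a+s+1)}{b-a-s-1}\Big)\max_{[a,b]\cap\mathbb Z}|P|.
\end{equation}
\end{lem}

\begin{proof}
Let $y_0<\cdots<y_s$ be the alternation points of the Chebyshev polynomial of $[a,b]$. The Lagrange weights at zero for these nodes alternate in sign, so that
$$
\sum_i\prod_{j\ne i}\frac{y_j}{|y_i-y_j|}=T_s\Big(1+\frac{2a}{b-a}\Big).
$$
This gives \eqref{Cont}. For \eqref{Disc}, take the points $y_i$ of the interval $[a+s+1,b]$ and set $x_i=\lfloor y_i\rfloor-s+i$. These integers satisfy $a\le x_i\le y_i$ and $|x_i-x_j|\ge|y_i-y_j|$. Their Lagrange weights at zero are thus no larger in absolute value than those of the $y_i$.
\end{proof}

Our averages will contain a small proportion $\zeta$ of uncontrolled entries. These are absorbed as follows. If $M,E\ge1$, $0\le\zeta E<1$, and $M\le E(1+\zeta(M-1))$, then
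\begin{equation}
\label{Absorb}
M-1\le\frac{E-1}{1-\zeta E},\qquad\mbox{hence}\qquad\ach M\le\frac{\ach E}{\sqrt{1-\zeta E}}.
\end{equation}

\section{Optimal Completion from Hamming Balls}
\label{SecBall}

In this section, we determine $K_m$ exactly for tensors with long modes and for most orders of magnitude of $m$. For $s\le b<d$, set
$$
E_b:=\max\big\{P(0):\ \deg P\le s,\ |P(j)|\le1\mbox{ for all }j\in[d-b:d]\big\}.
$$

\begin{thm}
\label{ThmBall}
Let $s\le b<d$. One has $K(\cI_{d,b})=E_b$, and every set $\cO$ with $|\cO|<n^{b+1}/\binom d{b+1}$ satisfies $K(\cO)\ge E_b$. Consequently,
$$
K_m=E_b\qquad\mbox{whenever}\qquad k_b\le m<n^{b+1}\Big/\binom d{b+1}.
$$
For $b=s$, the value is
\begin{equation}
\label{Es}
K(\cI_{d,s})=\sum_{j=0}^s\binom dj\binom{d-j-1}{s-j}\le\Big(\frac{2ed}s\Big)^s.
\end{equation}
\end{thm}

\begin{proof}
Let $v\in V_s$ satisfy $|v|\le1$ on $\cI_{d,b}$ and let $z\in\Omega$. Apply Lemma~\ref{LemAv}(a) with the $d$ singletons as blocks and $z'=(1,\ldots,1)$. Since $z^J\in\cI_{d,b}$ for $|J|\ge d-b$, the resulting polynomial is bounded by one on $[d-b:d]$. Hence $|v(z)|\le E_b$.

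Suppose next that some $z$ agrees with each point of a set $\cO$ in at most $b$ coordinates. If $P$ is extremal for $E_b$, then $v(x):=P(|x-z|)$ is bounded by one on $\cO$ and $v(z)=E_b$. Moreover $v\in V_s$, because $x\mapsto|x-z|$ is a sum of univariate functions. Thus $K(\cO)\ge E_b$. For $\cO=\cI_{d,b}$, the point $z=(2,\ldots,2)$ is suitable. For a general $\cO$, a uniformly random $z$ is unsuitable with probability at most $|\cO|\binom d{b+1}n^{-b-1}$, which is less than one by assumption.

Finally, $E_s$ is the sum of the absolute Lagrange weights at zero for the nodes $d-j$, $j\in[0:s]$. They equal
$$
\prod_{i\in[0:s],\,i\ne j}\frac{d-i}{|i-j|}=\binom dj\binom{d-j-1}{s-j}\le\binom ds\binom sj,
$$
and \eqref{Es} follows.
\end{proof}

Since $k_b\le\binom dbn^b$, the range of $m$ in the theorem is nonempty once $n>\binom db\binom d{b+1}$. For fixed $d$ and noninteger $\alpha\in(s,d)$, we get $K_{\lfloor n^\alpha\rfloor}=E_{\lfloor\alpha\rfloor}$ for all large $n$. The amplification thus decreases along a staircase, with steps $E_b=2d/b-1$ when $s=1$.

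The exponent $s+1$ in the case $b=s$ cannot be raised. Indeed, the unique extremal polynomial for $E_s$ takes the value $2^{s+1}-1>1$ at $d-s-1$. So $E_{s+1}<E_s$ when $s+1<d$.

\section{Optimal Completion from Any Number of Observations}
\label{SecAll}

In this section, we drop all relations between $n$, $d$, and $s$. The distance $Y$ from a uniformly random point to a fixed one is binomial with parameters $d$ and $p:=1-1/n$. Its rate function is
$$
D(\rho):=\ln n+\rho\ln\frac\rho{n-1}+(1-\rho)\ln(1-\rho),\qquad\rho\in[0,1].
$$
This function is strictly convex, with $D(p)=D'(p)=0$ and $D(0)=\ln n$. Uniformly in $n$,
\begin{equation}
\label{Small}
\ln n-D(\rho)\sim\rho\ln(n/\rho)\qquad\mbox{as }\rho\to0.
\end{equation}
We use two standard facts for $j\in[0:d]$. The Chernoff bound states that $e^{-dD(j/d)}$ dominates $\bP[Y\le j]$ if $j\le pd$ and $\bP[Y\ge j]$ if $j\ge pd$. In the other direction, $\bP[Y=j]\ge e^{-dD(j/d)}/(d+1)$. We now define
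\begin{equation}
\label{DefG}
[\rho_-,\rho_+]:=\{\rho\in[0,1]:\ d\,D(\rho)\le\ln(2m)\},
\qquad
G_m:=\ach\frac{\rho_++\rho_-}{\rho_+-\rho_-}.
\end{equation}
Thus $G_m=\phi(\kappa_m)$ with $\kappa_m:=\rho_-/(\rho_+-\rho_-)$. Recall also that $R=s/\sqrt d+s^2/d$.

\subsection{The main result and the lower bound}

\begin{thm}
\label{ThmMain}
Let $n\ge2$ and $1\le s<d$.
\begin{itemize}
\item[(a)] For $1\le m<N$, one has $\ach K_m\ge\max\{sG_m,\,R/24\}$.
\item[(b)] For every $\gamma>0$, there is a constant $C_\gamma$ depending only on $\gamma$ such that
$$
\ach K_m\le(1+\gamma)\,sG_m+C_\gamma R\qquad\mbox{whenever }m\ge2k_s.
$$
For $k_s\le m<2k_s$, the same bound holds with $2+\gamma$ in place of $1+\gamma$.
\end{itemize}
\end{thm}

In particular, $\ach K_m\asymp sG_m+R$ with absolute constants for $k_s\le m<N$. Outside this range, $K_m$ is either infinite or equal to one. We prove (a) now and (b) at the end of the section.

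\begin{proof}[Proof of Theorem~\ref{ThmMain}(a)]
Let $|\cO|\le m$. By the Chernoff bound and strict convexity of $D$, each of the events $Y<\rho_-d$ and $Y>\rho_+d$ has probability less than $1/(2m)$. Hence some $z$ satisfies $|x-z|/d\in[\rho_-,\rho_+]$ for all $x\in\cO$. The tensor
$$
v(x):=T_s\Big(\frac{\rho_++\rho_--2|x-z|/d}{\rho_+-\rho_-}\Big)
$$
belongs to $V_s$, is bounded by one on $\cO$, and has $v(z)=\cosh(sG_m)$.

For the other bound, pick any $z\notin\cO$. The tensors $P(|x-z|)$ show that $K(\cO)\ge P(0)$ whenever $\deg P\le s$ and $|P|\le1$ on $[1:d]$. The choice $P(t)=T_s(1+2(1-t)/d)$ gives $\ach K(\cO)\ge s/\sqrt d$, which is at least $s^2/(8d)$ if $s^2\le64d$.

If $s^2>64d$, we use the known small-error approximation of the OR function \citep{BCWZ}, in a form taken from \citep{She}. Set $r=\lfloor s^2/(64d)\rfloor\ge s^2/(128d)$ and $a_j=\lceil\sqrt{d/j}\,\rceil$, and define
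$$
P(t):=T_{\lceil s/2\rceil}\Big(1+\frac{2(r-t)}d\Big)\prod_{j=1}^rT_{a_j}\Big(1-\frac tj\Big(1-\cos\frac\pi{2a_j}\Big)\Big).
$$
The $j$th factor of the product equals one at $t=0$ and vanishes at $t=j$. It is bounded by one on $[0,d]$, since $(d/j)\pi^2/(8a_j^2)<2$. The first factor is bounded by one on $[r,d]$, so $|P|\le1$ on $[1:d]$. As $\sum_ja_j\le4\sqrt{rd}\le s/2$, we have $\deg P\le s$. Finally, $\ach P(0)\ge(s/2)\sqrt{r/d}\ge s^2/(23d)$.

In all cases, $\ach K(\cO)\ge\max\{s/\sqrt d,\,s^2/(23d)\}\ge R/24$.
\end{proof}

\subsection{Small sets and random sets}

From here on, asymptotic notation refers to a sequence of parameters $(n,d,s,m)$, all of which may vary. When $m$ is polynomial in $k_s$, the sets already at our disposal are good enough.

\begin{prop}
\label{PropFew}
Suppose that $s/d\to0$ and $\ln m=O(\ln k_s)$. Then $\ach K_m\le(1+o(1))sG_m$ if $m\ge2k_s$, and $\ach K_m\le(2+o(1))sG_m$ if $m\ge k_s$.
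\end{prop}

\begin{proof}
Put $w=d/s\to\infty$ and $W=\min\{w,\sqrt{wn}\}\ge\sqrt w$. For $m\ge2k_s$, the bounds \eqref{Dim}, \eqref{Krieg}, and \eqref{Es} give $\ach K_m\le\ln(2K_m)\le s(\ln W+O(1))$. For $m\ge k_s$, \eqref{Es} alone gives $\ach K_m\le s(2\ln W+O(1))$. Since $\rho_+\ge p\ge1/2$, we have $e^{G_m}\ge1/(2(\rho_+-\rho_-))$. It therefore suffices to prove that
$$
\rho_+-\rho_-=O\big((\ln W)/W\big).
$$
By \eqref{Dim}, the level $\lambda:=\ln(2m)/d$ is $O(\ln(ewn)/w)$.

Assume first that $n\le w^2$, so that $\lambda=O((\ln w)/w)$. Let $\rho\in[\rho_-,\rho_+]$ and $t=|\rho-p|$. Between $p$ and $\rho$, we have $D''\ge1/(1/n+t)$, whence $t^2\le2\lambda(1/n+t)$. It follows that $t\le\sqrt{2\lambda/n}+2\lambda=O((\ln W)/W)$.

Assume now that $n>w^2$, so that $W=w$ and $\lambda=O((\ln n)/w)$. With $\alpha:=1-\rho_-\ge\rho_+-\rho_-$, we have $\lambda\ge D(1-\alpha)\ge\alpha\ln(\alpha n/e)$. Thus either $\alpha\le e/w$ or $\lambda\ge(\alpha/2)\ln n$. In both cases, $\alpha=O(1/W)$.
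\end{proof}

For larger $m$, random sets take over. The first step below is the $\eps$-net argument of \citet{HW}.

\begin{prop}
\label{PropRand}
Suppose that $s/d\to0$, $\ln m/\ln k_s\to\infty$, and $\liminf\rho_->0$. Let $\cO$ consist of $m$ independent uniform points of $\Omega$. With probability tending to one,
$$
\ach K(\cO)\le(1+o(1))\,sG_m,
$$
and also $K(\cO)\le(1+o(1))\cosh(sG_m)$ if $s$ is bounded.
\end{prop}

\begin{proof}
Write $k=k_s$ and note that $k\ge d+1\to\infty$. Any $k+1$ points carry a relation $\sum_xa_xv(x)=0$, valid on $V_s$, with some $a_x>0$. Applying it to $v-1$ shows that no set $\{v>1\}$, $v\in V_s$, cuts out exactly the points with $a_x>0$. By the Sauer--Shelah lemma and \eqref{Dim}, there are at most $(N+1)^k\le e^{k^2}$ such sets. So, with probability at least $1-e^{-k^2}$, the set $\cO$ meets all those of density at least $2k^2/m$. We work on this event.

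We shrink the interval in \eqref{DefG} by setting
$$
\tau=1-\frac{5\ln k}{\ln(2m)}\to1,\qquad a=d\big((1-\tau)p+\tau\rho_-\big),\qquad b=d\big((1-\tau)p+\tau\rho_+\big).
$$
For integers $j\in[a,b]$, convexity gives $dD(j/d)\le\tau\ln(2m)=\ln(2m/k^5)$. Every sphere of radius $j$ therefore has density at least $k^4/(2m)$.

Since $\rho_->0$, convexity and $k\ge n^s$ also give
$$
\ln(2m)=dD(\rho_-)\le d\,\frac{p-\rho_-}p\ln n\le2\,\frac ds\,(\rho_+-\rho_-)\ln k.
$$
Hence $(d/s)(\rho_+-\rho_-)\to\infty$. This yields $s+1=o(b-a)$ and $\kappa_m=o(d/s)$. Moreover, $a\sim d\rho_-$ and $s+1=o(a)$. The constant in \eqref{Disc} is thus $E=T_s(1+2\kappa')$ with $\kappa'\sim\kappa_m$. Eventually, $E\le(2+4\kappa')^s\le(d/s)^s\le k$.

Now let $v\in V_s$ satisfy $|v|\le1$ on $\cO$ and $M:=\|v\|_\infty=|v(z)|\ge1$. Each of the sets $\{v>1\}$ and $\{-v>1\}$ misses $\cO$. So each occupies a proportion at most $\zeta:=4/k^2$ of any sphere of integer radius $j\in[a,b]$. The polynomial of Lemma~\ref{LemAv}(c) then satisfies $|P(j)|\le1+\zeta(M-1)$ for these $j$, and \eqref{Disc} gives $M\le E(1+\zeta(M-1))$. As $\zeta E\to0$, \eqref{Absorb} yields
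$$
\ach M\le(1+o(1))\,s\,\phi(\kappa')\qquad\mbox{and}\qquad M\le(1+o(1))E.
$$
The first claim follows from $\phi(\kappa')\sim\phi(\kappa_m)$. The second one follows because $\kappa\mapsto T_s(1+2\kappa)$ has nonnegative coefficients, so that $E\sim T_s(1+2\kappa_m)$ for bounded $s$.
\end{proof}

\subsection{A construction from Hamming codes}

It remains to treat the case $\rho_-\to0$, where the factor $k_s^5$ lost above may be unaffordable. We no longer try to control whole spheres. Instead, we arrange that every point is a vertex of a Boolean cube on which a biased random vertex is very likely to be observed. The building block is a sparse set that contains half of such a cube around every point.

\begin{lem}
\label{LemCode}
Let $\ell\ge2$ and let $u$ be a power of two. There is a set $\cH\subseteq[1:n]^{\ell u}$ of density at most $u\,(4/(nu))^\ell$ with the following property. For every $z\in[1:n]^{\ell u}$, there are a point $z'$ and a partition of the coordinates into $u$ blocks such that $z^J\in\cH$ whenever $|J|$ is odd.
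\end{lem}

\begin{proof}
Choose vector spaces $A$ and $U$ over $\bF_2$ with $n/4<|A|\le n/2$ and $|U|=u$. Fix a surjection $\iota=(\iota_0,\iota_1):[1:n]\to\bF_2\times A$ and index the coordinates by $[1:\ell]\times U$. Let $H$ be the quotient of $(A\times U)^\ell$ by the subspace $\{((0,w),\ldots,(0,w)):w\in U\}$, so that $|H|\ge(nu/4)^\ell/u$. Define the syndrome $h(x)\in H$ of a point $x$ as the class of
$$
\Big(\sum_{w\in U}\iota_1(x_{i,w}),\ \sum_{w\in U}\iota_0(x_{i,w})\,w\Big)_{i\in[1:\ell]}.
$$
The second sum is the parity check of a Hamming code. We take $\cH=h^{-1}(\sigma)$ for an element $\sigma\in H$ with the smallest preimage. Its density is at most $1/|H|$.

Given $z$, let $(a_i,b_i)_{i\in[1:\ell]}$ represent $\sigma-h(z)$. Choose $z'$ with $\iota(z'_{i,w})=\iota(z_{i,w})+(1,a_i)$ for all $i$ and $w$. The blocks
$$
B_w:=\{(i,b_i+w):\ i\in[1:\ell]\},\qquad w\in U,
$$
partition the coordinates. Switching from $z$ to $z'$ on $B_w$ adds to the syndrome the class of $(a_i,b_i+w)_i$, which is $\sigma-h(z)$ for every $w$. Since $H$ is a vector space over $\bF_2$, an odd number of switches produces the syndrome $\sigma$.
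\end{proof}

We split the coordinates into many groups and observe a point when sufficiently many of its groups lie in $\cH$. It matters that these groups are not prescribed: all blocks can then be switched with one common probability.

\begin{prop}
\label{PropCode}
Suppose that numbers $\rho\ge\rho_-$ satisfy $\rho\to0$, $\rho d\to\infty$, and $s/(d\sqrt\rho)\to0$. Then
$$
\ach K_m\le(2+o(1))\,s\sqrt\rho.
$$
\end{prop}

\begin{proof}
Fix $\ell\ge2$ and put $q_0=(1-1/\ell)^{-4}\rho$. Let $u$ be the power of two for which $\xi:=q_0u$ belongs to $(1/(2\ell),1/\ell]$. Set
$$
t=\Big\lfloor\frac d{\ell u}\Big\rfloor\sim\frac{q_0d}{\ell\xi},\qquad t_0=(1-\xi)^2\xi\,t,
$$
and note that $t\asymp\rho d\to\infty$. Select $t$ disjoint groups of $\ell u$ coordinates. Let $\cO$ be the set of points of $\Omega$ for which at least $t_0$ of the restrictions to these groups belong to the set $\cH$ of Lemma~\ref{LemCode}.

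We first check that $|\cO|\le m$. Since $u\asymp1/\rho$, the density $\theta$ of $\cH$ satisfies
$$
\ln(1/\theta)\ge(\ell-1)\ln(nu)-\ell\ln4=(\ell-1-o(1))\ln(n/\rho).
$$
By a union bound, the density of $\cO$ is at most $2^t\theta^{t_0}$. Hence
$$
\ln\frac N{|\cO|}\ge\big((1-1/\ell)^3-o(1)\big)\,q_0d\ln(n/\rho)=\Big(\frac\ell{\ell-1}-o(1)\Big)\rho d\ln(n/\rho).
$$
On the other hand, eventually $\rho\in[\rho_-,p]$, so that $dD(\rho)\le\ln(2m)$. By \eqref{Small}, this implies $\ln(N/m)\le(1+o(1))\rho d\ln(n/\rho)$. Thus $|\cO|\le m$ eventually.

We now bound $K(\cO)$. Let $v\in V_s$ satisfy $|v|\le1$ on $\cO$ and $M:=\|v\|_\infty=|v(z)|\ge1$. Applying Lemma~\ref{LemCode} to each group of $z$ yields a point $z'$ and $tu$ disjoint blocks. Put each block in $J$ independently with probability $q$, and let $P(q)$ be the expectation of $v(z^J)$. For $q\in[q_0,1-q_0]$, each group independently has an odd number of switched blocks with probability
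$$
\frac{1-(1-2q)^u}2\ge\frac{1-e^{-2\xi}}2\ge(1-\xi)\xi.
$$
By the multiplicative Chernoff bound, fewer than $t_0$ groups do so with probability at most $\zeta:=\exp(-\xi^3t/4)$. Hence $\bP[z^J\notin\cO]\le\zeta$, and $|P|\le1+\zeta(M-1)$ on $[q_0,1-q_0]$. Lemma~\ref{LemAv}(b) and \eqref{Cont} now give
$$
M\le E\,(1+\zeta(M-1)),\qquad E:=T_s\Big(1+\frac{2q_0}{1-2q_0}\Big).
$$
We have $\ln E\le\ach E\sim2s\sqrt{q_0}$, which is $o(\rho d)=o(t)$ by assumption. As $\xi>1/(2\ell)$, it follows that $\zeta E\to0$. From \eqref{Absorb}, we conclude that
$$
\limsup\frac{\ach K_m}{s\sqrt\rho}\le2\,(1-1/\ell)^{-2}.
$$
It remains to let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}(b)]
Suppose that the first assertion fails for some $\gamma>0$. Then there is a sequence of parameters with $m\ge2k_s$ and
\begin{equation}
\label{Contra}
\ach K_m>(1+\gamma)\,sG_m+\omega R,\qquad\omega\to\infty.
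\end{equation}
By \eqref{Es}, $\ach K_m\le s\ln(4ed/s)$. Thus $\omega<(d/s)\ln(4ed/s)$, which forces $s/d\to0$. Passing to a subsequence, we may assume that $\rho_-$ converges and that $\ln m/\ln k_s$ is bounded or tends to infinity.

If the limit of $\rho_-$ is positive, then \eqref{Contra} contradicts Proposition~\ref{PropFew} or Proposition~\ref{PropRand}. If $\rho_-\to0$, put $\nu=1/d+s^2/d^2\to0$ and $\rho=\max\{\rho_-,\min\{\omega\nu,\sqrt\nu\}\}$. Then $\rho\to0$ and $\rho/\nu\to\infty$, so Proposition~\ref{PropCode} applies. Since $G_m\ge\phi(\rho_-)\ge(2-o(1))\sqrt{\rho_-}$ and $s\sqrt\nu\le R$, it eventually gives
$$
\ach K_m\le(1+o(1))\,sG_m+3\sqrt\omega\,R.
$$
This contradicts \eqref{Contra} too.

Beyond $m\ge k_s$, the hypothesis $m\ge2k_s$ was only needed for Proposition~\ref{PropFew}. The second part of that proposition thus gives the second assertion in the same way.
\end{proof}

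\section{Examples}
\label{SecEx}

In this section, we evaluate the optimal amplification in two regimes and compare it with that of the Euclidean-optimal maps.

\subsection{Fixed order and fixed mode size}

\begin{cor}
\label{CorFixed}
Fix $n$ and $s$, and let $d\to\infty$.
\begin{itemize}
\item[(a)] If $\ln m/\ln N\to\beta\in(0,1)$ and $[r_-,r_+]:=\{\rho\in[0,1]:D(\rho)\le\beta\ln n\}$, then
$$
K_m\to T_s\Big(\frac{r_++r_-}{r_+-r_-}\Big).
$$
\item[(b)] If $\ln m/\ln d\to\infty$ and $(\ln m)/d\to0$, then
$$
K_m\sim2^{s-1}\Big(\frac{(n-1)\,d}{2\ln m}\Big)^{s/2}.
$$
\end{itemize}
In both cases, uniformly random entries are asymptotically optimal.
\end{cor}

\begin{proof}
Theorem~\ref{ThmMain}(a) and Proposition~\ref{PropRand} give $K_m\sim\cosh(sG_m)$ in both cases. In (a), $\rho_\pm\to r_\pm$. In (b), $D''(p)=n^2/(n-1)$ yields $|\rho_\pm-p|\sim n^{-1}\sqrt{2(n-1)(\ln m)/d}$, and $T_s$ has leading coefficient $2^{s-1}$.
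\end{proof}

For instance, with $n=2$ and $m=\lfloor\sqrt N\rfloor$, one finds $r_-=1-r_+\approx0.110$. The limit in (a) is then about $1.28$ for $s=1$ and $2.29$ for $s=2$. By contrast, \eqref{Es} gives $K(\cI_{d,s})\sim(2d)^s/s!$.

\subsection{Growing order}

If $s^2/d\to\infty$, Theorem~\ref{ThmMain}(a) shows that a single missing entry already makes the amplification unbounded. Below this threshold, bounded amplification has the following price.

\begin{cor}
Let $s\to\infty$ and $s^2/d\to0$, with $n\ge2$ varying arbitrarily, and fix $L>0$. Then
$$
\ln\frac Nm\sim\frac{L^2}4\,\frac d{s^2}\,\ln(ns^2)\qquad\mbox{implies}\qquad K_m\to\cosh L.
$$
Consequently, the least $m$ with $K_m\le\cosh L$ satisfies the relation on the left.
\end{cor}

\begin{proof}
By \eqref{Small} and the monotonicity of $D$ on $[0,p]$, we have $\rho_-\sim L^2/(4s^2)$. Since $D(1-\rho)\le D(\rho)$ for $\rho\le1/2$, we also have $\rho_+\ge1-\rho_-\to1$. Thus $sG_m\to L$. Moreover $R\to0$, and eventually $2k_s\le m<N$, because $\ln m\sim\ln N$ while $\ln k_s=o(\ln N)$. Theorem~\ref{ThmMain} gives the limit. The last assertion follows by varying $L$, as $K_m$ is nonincreasing in $m$.
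\end{proof}

\subsection{The Euclidean-optimal maps}

On the unobserved entries, all the regularization maps of \citet[Section~4]{FS} coincide with the least-squares fit of the data from $V_s$. The usual argument for bounding projection constants from below shows that such maps cannot reach the bounds of Corollary~\ref{CorFixed}.

\begin{prop}
There is a constant $c>0$, depending only on $n$ and $s$, with the following property. Let $|\cO|=m<N$ and $K(\cO)<\infty$. If $\Delta$ agrees outside $\cO$ with the least-squares fit from $V_s$, then
$$
{\rm gwce}(\Delta)\ge(\eps+\eta)\,(c-m/N)\sqrt{k_s}.
$$
\end{prop}

\begin{proof}
Write $k=k_s$ and equip $\Omega$ with the uniform probability measure. Every $v\in V_s$ is a combination of $k$ characters, so $\|v\|_\infty\le\sqrt k\,\|v\|_{L_2}$. By hypercontractivity, $\|v\|_{L_1}\ge c\|v\|_{L_2}$ on $V_s$ for some $c=c(n,s)>0$ \citep[Chapter~10]{OD}. We may assume that $m/N<c$.

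For $x\in\cO$, let $v_x\in V_s$ be the fit of the $x$th unit vector. The matrix $(v_x(z))_{z,x\in\cO}$ is an orthogonal projector of rank $k$, so it has trace $k$ and Frobenius norm $\sqrt k$. Therefore
$$
\frac1N\sum_{z\in\Omega}\sum_{x\in\cO}|v_x(z)|\ge\frac c{\sqrt k}\sum_{x\in\cO}v_x(x)=c\sqrt k,
\qquad
\frac1N\sum_{z,x\in\cO}|v_x(z)|\le\frac mN\sqrt k.
$$
Hence some $z\notin\cO$ has $\sum_x|v_x(z)|\ge(c-m/N)\sqrt k$. It remains to take $X(x)=\eps\,{\rm sgn}(v_x(z))$ and $e_x=\eta\,{\rm sgn}(v_x(z))$ for $x\in\cO$, with $X=0$ elsewhere.
\end{proof}

For fixed $n$, $s$, and $\beta\in(0,1)$, these maps thus amplify entrywise errors by at least a constant times $d^{s/2}$ on every set of $\lfloor N^\beta\rfloor$ entries, whereas the optimal amplification stays bounded.

\begin{rk}
Two questions are left open. For fixed $n$ and $s$ and for $2k_s\le m\le d^{O(1)}$, our bounds only place $K_m$ between constant multiples of $(d/\ln d)^{s/2}$ and $d^{s/2}$. And when $sG_m=O(R)$, Theorem~\ref{ThmMain} determines $\ach K_m$ only up to a constant factor.
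\end{rk}

\end{document}
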